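# Nearly Quadratic Storage Is Necessary for Polynomial Sampled-Cut Methods in Two-Stage Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut dropping holds the master program of stochastic decomposition to about $n$ cuts, or $n^2$ numbers, where $n$ is the first-stage dimension. This paper asks whether much less can be kept. The methods considered see the second stage only through one cut per independent observation. They are otherwise arbitrary and may be randomized. The programs considered have 1-Lipschitz scenario costs that all vanish at a common solution and grow away from it at rate at least $\varepsilon$, so one scenario determines the optimum. With $O(n^2\log^2(n/\varepsilon))$ bits of storage, $O(n\log(n/\varepsilon))$ observations yield an $\varepsilon$-optimal solution. It is shown that for fixed $\delta\in(0,1)$ and $\varepsilon=n^{-a}$, with $a\le n$ and both sufficiently large, every method that stores $n^{2-\delta}$ bits needs $n^{(\delta/15)\log a}$ observations on some such program. No method of this kind is therefore polynomial in $n$ and $\log(1/\varepsilon)$, whatever its rules for regularizing, aggregating or dropping cuts.

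**Keywords:** stochastic programming, decomposition, cutting plane methods, memory lower bounds

## Introduction

Stochastic decomposition (SD) [7] adds a cut to its master program in every iteration. Yakowitz [17] and Higle and Sen [8] showed that a quadratic regularizing term allows all but $n+3$ cuts to be discarded without losing convergence. The method in [17] solves one subproblem per observation and averages the resulting cut into every retained cut. The purpose of the present work is to determine how far such compression can be carried.

For convergence alone, very little storage is needed. Stochastic subgradient methods [13] keep a few vectors, and recent bundle-type methods keep one or a few aggregated cuts [10, 11]. Their guarantees are polynomial in $1/\varepsilon$. Under smoothness and strong convexity, streaming methods can also compete with sample average approximation once the sample is large relative to the conditioning of the problem [5, 9]. The question here is whether a small master program can make the dependence on accuracy and conditioning logarithmic, at least when there is no statistical obstacle to doing so.

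We show that it cannot, for methods that access the second stage only through one cut per observation. For every $\delta\in(0,1)$ and every $k$ there is a constant $a$ with the following property. At accuracy $n^{-a}$, any such method with $n^{2-\delta}$ bits needs $n^k$ observations for large $n$. On the same programs, $O(n^2\log^2n)$ bits and $O(n\log n)$ observations suffice, and the sample average problem with a single observation has the exact solution. Thus the order $n$ of the master programs in [8, 17] is, up to a factor $n^{o(1)}$, the point at which polynomial complexity becomes possible.

The general problem of trading memory against first-order queries was posed by Woodworth and Srebro [16]. For exact subgradients, Marsden, Sharan, Sidford and Valiant [12] obtained superlinear query bounds for storage below $n^{5/4}$. Blanchard, Zhang and Jaillet [2] reached storage $n^{2-\delta}$ for deterministic methods, and Chen and Peng [4] did so for randomized ones. These query bounds are all less than quadratic in $n$. For streaming linear regression, where each observation is seen in full, Sharan, Sidford and Valiant [14] proved that subquadratic storage requires order $n\log\log(1/\varepsilon)$ observations.

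The closest result is that of Blanchard [1] for feasibility problems. His bounds are powers of $1/\varepsilon$, and so are quantitatively stronger than ours. However, they use a separation oracle that changes during the run, and for randomized methods they apply only below storage $n^{5/4}$. To the best of our knowledge, the bound given here is the first superpolynomial separation between subquadratic and nearly quadratic storage for a fixed stochastic convex program.

Several ideas are borrowed. Forcing a method to produce many vectors nearly orthogonal to a random matrix, with its memory treated as advice, comes from [12]. Nesting such requirements so that their costs multiply comes from [1]. Gaussian conditioning for matrix-vector queries is used as in [3, 15], and Chebyshev spectra are classical in lower bounds [13]. Two ingredients are added:

- Sampling noise prevents a stored point from being reused through small perturbations. This removes the need for a changing oracle.
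- A determinant inequality limits the number of approximate null vectors obtainable from matrix-vector products. Its failure probability is small enough to absorb nearly $n^2$ bits of advice.

Section 1 defines the methods and gives the upper bounds. The hard programs are constructed in Section 2, and the lower bound is proved in Section 3. Section 4 summarizes the results and their limits. One longer proof is deferred to Appendix A.

## 1. Sampled-cut methods

Consider the two-stage program with fixed recourse and random right-hand side

$$
\text{(P)}\qquad \min_{x\in \mathbf X}\ f(x)=E[F(x,\tilde\omega)],\qquad F(x,\omega)=cx+Q(x,\omega),
$$

where

$$
Q(x,\omega)=\min\{qy: Wy=\omega-Tx,\ y\ge0\}=\max\{\pi(\omega-Tx):\pi W\le q\}.
$$

The dual feasible set is nonempty and compact. Solving the subproblem at a candidate $z$ gives an optimal dual vertex $\pi$, taken to be the first in a fixed order. The *cut* at $z$ is the affine function $x\mapsto cx+\pi(\omega-Tx)$, given by its $n+1$ coefficients. It minorizes $F(\cdot,\omega)$ and is exact at $z$.

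Throughout, $\|\cdot\|$ is the Euclidean or operator norm, logarithms are natural, and

$$
\mathbf X=\{x\in[-1,1]^n: x_1=1\}.
$$

Hence $1\le\|x\|\le\sqrt n$ on $\mathbf X$.

A *sampled-cut method with $S$ bits* has the following form.

**Step 0.** Draw a random seed, independent of the program and the observations. Initialize a state in $\{0,1\}^S$.

**Step 1.** Compute a candidate $z\in\mathbf X$ from the state.

**Step 2.** Receive the cut at $z$ for a new independent observation of $\tilde\omega$.

**Step 3.** Compute a new state from the old state and the cut. Return to Step 1 or, after a prescribed number of observations, compute an output $\hat x\in\mathbf X$ from the state.

All computations are arbitrary measurable maps. They may depend on $n$, the required accuracy, the seed and the iteration number. Only what is carried from one iteration to the next is charged as storage. A master program of $n^{1-\delta}$ cuts with $b$-bit coefficients, for example, occupies $O(n^{2-\delta}b)$ bits.

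For $0<\varepsilon<1$, let $\mathcal C(n,\varepsilon)$ be the class of programs (P) in which every cut has a slope of norm at most 1 and some $x^*\in\mathbf X$ satisfies

$$
F(x^*,\omega)=0,\qquad F(x,\omega)\ge\varepsilon\|x-x^*\|\qquad\text{for all }x\in\mathbf X\text{ and all scenarios }\omega. \tag{1}
$$

The optimal value is zero, and every sample average problem has the unique solution $x^*$. The following upper bounds are standard; compare [16].

**PROPOSITION 1.** *On $\mathcal C(n,\varepsilon)$, a point with $f(\hat x)\le\varepsilon$ and $\|\hat x-x^*\|\le\varepsilon$ can be found with certainty using either*

*(a) $O(n^2\log^2(n/\varepsilon))$ bits and $O(n\log(n/\varepsilon))$ observations, or*

*(b) $O(n\log(n/\varepsilon))$ bits and $O(n/\varepsilon^4)$ observations.*

*Proof.* If the cut at $z$ has value at most $\varepsilon^2$ there, then (1) gives $f(z)\le\|z-x^*\|\le\varepsilon$, and $z$ is kept as the output. Otherwise its slope $g$ satisfies $g(z-x^*)>\varepsilon^2$.

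For (a), let $z$ be the centroid of the current localization set, initially $\mathbf X$. Round the entries of $g$ to the nearest multiples of $\varepsilon^2/(4n)$, obtaining $\tilde g$, and add the constraint $\tilde g(x-z)\le0$. The set $x^*+\frac{\varepsilon^2}{4\sqrt n}(\mathbf X-x^*)$ always survives. By Grünbaum's theorem [6], a halfspace bounded by a hyperplane through the centroid retains at most a fraction $1-1/e$ of the volume, here taken in the affine hull of $\mathbf X$. There are thus $O(n\log(n/\varepsilon))$ steps. Only the rounded slopes need be stored, since they determine all the centroids.

For (b), replace $z$ by the projection of $z-\varepsilon^2g$ on $\mathbf X$. This reduces $\|z-x^*\|^2$ by at least $\varepsilon^4$. Rounding to the grid of mesh $1/\lceil16n/\varepsilon^4\rceil$ gives back at most $\varepsilon^4/4$. □

## 2. Construction of the programs

The scenario cost will be a maximum of *levels* of rapidly decreasing size. Each level approximates a convex quadratic with a large null space. It hides all later levels unless the candidate is close to that null space.

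Let $L\ge2$, $p\ge1$ and $S$ be integers with

$$
N:=L^p\ge n,\qquad n\le S\le \frac{n^2}{10^7p^2L^3}. \tag{2}
$$

Define

$$
K=\Big\lfloor\frac{n}{1000pL^3}\Big\rfloor,\qquad D=5L,\qquad m=DLK,\qquad r=Dm=25L^3K.
$$

Since (2) implies $n\ge10^7p^2L^3$, we have

$$
K\ge1,\quad 2pr\le n/20,\quad 2D^2\le n,\quad \log n\ge18,\quad 3\log N\le S\le L^3K^2. \tag{3}
$$

**The quadratics.** Let

$$
s_l=2-2\cos\frac{(2l-1)\pi}{2D},\qquad l=1,\dots,D,
$$

so that $D^{-2}\le s_l\le4$. Let $\Lambda$ be the $r\times r$ diagonal matrix with blocks $s_l^{-1}I_m$. Then $\frac14I\preceq\Lambda\preceq nI$.

Draw independent $r\times n$ matrices $G_1,\dots,G_{2p}$ with independent normal entries of mean 0 and variance $1/m$. Put

$$
H_j=G_j^{\top}\Lambda G_j,\qquad h_j(x)=\tfrac12x^{\top}H_jx.
$$

For $b\in\mathbf R^r$, define the affine minorant

$$
\ell_{j,b}(x)=b^{\top}\Lambda G_jx-\tfrac12b^{\top}\Lambda b
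=h_j(x)-\tfrac12(b-G_jx)^{\top}\Lambda(b-G_jx). \tag{4}
$$

**The scales.** Starting from $\rho_{2p}=1/N$, define for $j=2p,\dots,1$

$$
\eta_j=N^{-4}\rho_j,\qquad \nu_j=N^{-2}\eta_j^2,\qquad \rho_{j-1}=N^{-9}\nu_j. \tag{5}
$$

Set $\theta_1=N^{-5}$ and $\theta_{j+1}=N^{-5}\eta_j^2\theta_j$. Solving these recursions gives $\rho_j=N^{19-20\cdot2^{2p-j}}$ and

$$
\theta_{2p+1}\ge N^{-40\cdot4^p}. \tag{6}
$$

A point $z$ *passes level $j$* if $\|G_jz\|\le\eta_j$. Otherwise it *fails* that level.

**The levels.** A *noise vector* consists of independent pairs $(\xi_j,\zeta_j)$, $j\le2p$, each uniform on $[-1,1]^n\times[-1,1]$. Let $\mathbf B_j=\{b\in\rho_{j-1}\mathbf Z^r:\|b\|\le n^2\}$ and define

$$
\varphi_j(x)=\max_{b\in\mathbf B_j}\ \theta_j\big[\ell_{j,b}(x)+\nu_j(\xi_j^{\top}x+\zeta_j-2n)\big]. \tag{7}
$$

The *level-$j$ cut* at $z$ is the affine piece attaining this maximum at $z$, with ties resolved by a fixed order on $\mathbf B_j$. Note that the selected $b$ does not depend on the noise.

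**The solution.** Let $P$ be the orthogonal projector onto the common null space of the $G_j$. Let $\mathcal E$ be the event

$$
\|G_j\|\le n\ \text{ for all }j,\qquad \|Pe_1\|^2\ge4/5.
$$

We have $E\sum_j\|G_j\|_F^2\le n^2/(20m)$ and, by rotational invariance, $E[1-\|Pe_1\|^2]\le1/20$. Markov's inequality gives $\Pr(\mathcal E)\ge0.74$.

On $\mathcal E$, the point $x^0=Pe_1/\|Pe_1\|^2$ has first coordinate 1 and satisfies $\|x^0-e_1\|\le1/2$. Take an orthonormal basis, depending only on the matrices, of $\{w:Pw=w,\ w_1=0\}$. It has at least $n/2$ elements. Choose $w$ uniformly from this basis and put

$$
x^*=x^0+w/2\in\mathbf X,\qquad \varphi_{2p+1}(x)=\theta_{2p+1}\|x-x^*\|_1.
$$

**The program.** Draw $100N^2$ independent noise vectors and make them equally likely scenarios. The cost in a scenario is

$$
F(x,\omega)=\max_{1\le j\le2p+1}\varphi_j(x).
$$

To put this in the form (P), list the affine pieces $\alpha_i+\beta_ix$ of every scenario, ordered by scenario, then by level, then by the order within the level. Take $c=0$ and

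$$
Q(x,\omega)=\min\{y^+-y^-:\ y^+-y^--y_i=\omega_i+\beta_ix\ \text{ for all }i,\quad y^+,y^-,y_i\ge0\}.
$$

The dual feasible set is a simplex. In each scenario let $\omega_i=\alpha_i$ for that scenario's own pieces and $\omega_i=-4n$ for all others. The slopes have norm at most 1, as shown next, so the other pieces are never active on $\mathbf X$. The cut returned at $z$ is then the level cut of largest value at $z$.

**LEMMA 1.** *Suppose $\mathcal E$ holds, $\varepsilon\le N^{-40\cdot4^p}$, $z\in\mathbf X$ and $j\le 2p$.*

*(a) The program belongs to $\mathcal C(n,\varepsilon)$.*

*(b) If $z$ fails level $j$, then for every noise vector $\varphi_j(z)>\varepsilon$ and $\varphi_j(z)>\varphi_i(z)$ for all $i>j$.*

*(c) Let $\|\bar z\|\le\|z\|$ and $\|z-\bar z\|\le n\rho_{j-1}$. Under fresh uniform noise, replacing the selected $b$ by $G_j\bar z$ changes the distribution of the level-$j$ cut at $z$ by at most $2N^{-4}$ in total variation.*

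*Proof.* (a) Each slope in (7) has norm at most $N^{-5}(n^4+1)\le1$. The slopes of $\varphi_{2p+1}$ are also bounded by 1. Since $G_jx^*=0$, we have $\varphi_j(x^*)\le0$ for $j\le2p$. Condition (1) now follows from (6) and the definition of $\varphi_{2p+1}$.

(b) We have $\|G_jz\|\le n^{3/2}$. By (4), the selected $b$ is a coordinatewise rounding of $G_jz$, so

$$
\|b-G_jz\|\le\sqrt n\,\rho_{j-1}. \tag{8}
$$

If $z$ fails level $j$, then $h_j(z)\ge\eta_j^2/8$. Therefore

$$
\varphi_j(z)\ge\theta_j\big(\eta_j^2/8-n^2\rho_{j-1}^2-4n\nu_j\big)\ge\theta_j\eta_j^2/10>n^4\theta_{j+1}.
$$

On the other hand, $\varphi_i\le n^4\theta_i$ on $\mathbf X$ for every $i$, and $\theta_{j+1}\ge\varepsilon$.

(c) Put $\bar b=G_j\bar z$. Then $\|b\|,\|\bar b\|\le n^2$, and (8) gives $\|b-\bar b\|\le2n^2\rho_{j-1}$. By (4), the coefficient vectors of $\ell_{j,b}$ and $\ell_{j,\bar b}$ differ by at most $4n^5\rho_{j-1}$ in the 1-norm. After division by $\theta_j$, the two cuts are uniform on translates of a cube of side $2\nu_j$. Their total variation distance is at most $4n^5\rho_{j-1}/(2\nu_j)\le2N^{-4}$. □

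## 3. Lower bound analysis

We begin with a statement about a single level, in which storage plays no role. Let $G$ be distributed as the $G_j$, and put $H=G^{\top}\Lambda G$.

A *$t$-query procedure* chooses orthonormal vectors $v_1,\dots,v_t$ in succession and is told $Gv_i$ and $Hv_i$ after each choice. It may use any side information independent of $G$. Write $V=[v_1,\dots,v_t]$, and for a matrix $Y$ with $t$ columns and singular values $\sigma_i(Y)$ define

$$
\Phi(Y)=\sum_{i=1}^t\log_+\frac1{n\,\sigma_i(Y)},
$$

where $\log_+=\max\{\log,0\}$. The quantity $\Phi(GV)$ measures both how many approximate null vectors of $G$ have been found and how accurate they are.

**LEMMA 2.** *Let $1\le t\le m/D$ and $u>0$. For every $t$-query procedure,*

$$
\Pr\Big(\|G\|\le n\ \text{ and }\ \Phi(GV)>\frac{4t\log n}{D}+\frac{2u}{r}\Big)\le e^{-u}.
$$

The proof is given in Appendix A.

We next need a measure of the number of independent directions among a set of candidates. For a finite list $\mathbf Z$ of points, define its *width at scale $\rho$* by

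$$
\operatorname{wid}_\rho(\mathbf Z)=\frac1{2\log n}\log\det\Big(I+\rho^{-2}\sum_{z\in\mathbf Z}zz^{\top}\Big).
$$

Width is monotone. It is subadditive under concatenation of lists, because

$$
\det(I+A+B)\le\det(I+A)\det(I+B) \tag{9}
$$

for positive semidefinite $A$ and $B$.

**LEMMA 3.** *(a) If $\mathbf Z$ contains $d$ points, each at distance greater than $n\rho$ from the span of the preceding ones, then $\operatorname{wid}_\rho(\mathbf Z)\ge d$.*

*(b) Suppose $\|G_j\|\le n$ and $V$ has $t\geq 1$ orthonormal columns. Let $\mathbf Z$ consist of at most $N$ points that pass level $j$ and lie within $n\rho_{j-1}$ of the range of $V$. Then*

$$
\operatorname{wid}_{\rho_j}(\mathbf Z)\le\frac{\Phi(G_jV)}{\log n}+\frac1n.
$$

*Proof.* (a) The Gram matrix $A$ of the $d$ points has determinant at least $(n\rho)^{2d}$. The determinant defining the width is at least $\det(I_d+\rho^{-2}A)\ge n^{2d}$.

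(b) Let $Y=G_jV$. We may assume $Y$ has full column rank, since otherwise $\Phi(Y)=\infty$. Write each point as $z=Va+e$ with $\|e\|\le n\rho_{j-1}$. Then $\|Ya\|\le\eta_j+n^2\rho_{j-1}\le2\eta_j$, and so

$$
aa^{\top}\preceq4\eta_j^2(Y^{\top}Y)^{-1}.
$$

Using $zz^{\top}\preceq2Vaa^{\top}V^{\top}+2ee^{\top}$ and (9), we obtain

$$
2\log n\cdot\operatorname{wid}_{\rho_j}(\mathbf Z)\le\sum_{i=1}^t\log\Big(1+\frac{8N\eta_j^2}{\rho_j^2\sigma_i(Y)^2}\Big)+\frac{2Nn^2\rho_{j-1}^2}{\rho_j^2}.
$$

By (5), the last term is at most $1/n$, and $8N\eta_j^2/\rho_j^2\le n^{-4}$. The $i$th summand is therefore at most $n^{-2}+2\log_+(1/(n\sigma_i(Y)))$. Since $t\le n$, the right side is at most $2\Phi(Y)+2/n$. □

Now fix a method with $S$ bits, and fix its seed. Its *reference run* consists of $N$ iterations in which every observation uses a fresh noise vector and level $2p+1$ is omitted. The following lemma is the central step.

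**LEMMA 4.** *The probability that $\mathcal E$ holds and some candidate of the reference run passes all $2p$ levels is at most $0.01$.*

*Proof.* For $0\le j\le2p$, divide the $N$ iterations into consecutive *$j$-windows* of length $L^{\min\{j,p\}}$. For a $j$-window $J$, let $\mathbf Z_j(J)$ list the candidates in $J$ that pass levels $1,\dots,j$. Put

$$
K_j=\begin{cases}K,&j\le p,\\ KL^{p-j},&j>p.\end{cases}
$$

Define $\gamma_0=0$ and, for $j\ge1$,

$$
\gamma_j=\max_J\ \Pr\big(\mathcal E,\ \operatorname{wid}_{\rho_j}(\mathbf Z_j(J))>K_j\big).
$$

We will show that

$$
\gamma_j\le L\gamma_{j-1}+3N^{-3}\quad(j\le p),\qquad\qquad \gamma_j\le\gamma_{j-1}+2/n\quad(j>p). \tag{10}
$$

Fix $j\geq 1$ and a $j$-window $J$. Let $t=\lfloor LK_j\rfloor$, so that $t\le m/D$.

*Few directions reach level $j$.* Scan the candidates in $J$ that pass all levels before $j$. *Select* a candidate if it is farther than $n\rho_{j-1}$ from the span of those already selected.

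For $j=1$, at most $L\le t$ candidates are selected. For $j>1$, Lemma 3(a) and subadditivity bound the number selected by

$$
\sum_{J'\subseteq J}\operatorname{wid}_{\rho_{j-1}}(\mathbf Z_{j-1}(J')),
$$

where $J'$ ranges over $(j-1)$-windows. There are $L$ terms if $j\le p$ and one term otherwise. If each term is at most $K_{j-1}$, the sum is at most $LK_j$. Hence the probability that $\mathcal E$ holds and more than $t$ candidates are selected is at most $L\gamma_{j-1}$ for $j\le p$, and at most $\gamma_{j-1}$ for $j>p$.

It remains to bound $\Pr(\mathcal E\cap\mathcal B)$, where $\mathcal B$ is the event that at most $t$ candidates are selected but $\operatorname{wid}_{\rho_j}(\mathbf Z_j(J))>K_j$. Every candidate has norm at least $1>n\rho_{j-1}$, so the first one scanned is always selected. Thus $\mathcal B$ is empty if $t=0$. Assume from now on that $t\ge1$.

*A simulation.* For each fixed state $\mu\in\{0,1\}^S$, we define a $t$-query procedure for $G_j$. Its side information consists of the other matrices and its own fresh noise. It runs the method through $J$ starting from $\mu$, and maintains an orthonormal basis $V$ of the span of the selected candidates. A candidate $z$ is handled as follows.

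1. If $z$ fails a level before $j$, return the cut of largest value among the levels before $j$.
2. Otherwise, check whether $z$ is selected. If it is and $V$ already has $t$ columns, abort. If it is and $V$ has fewer columns, append the normalized component of $z$ orthogonal to $V$, and query that vector.
3. In the case of item 2, unless aborted, put $\bar z=VV^{\top}z$ and form the level-$j$ cut using $b=G_j\bar z$. Form the other level cuts exactly, and return the cut of largest value at $z$.

By (4), item 3 requires only $G_j\bar z$ and $H_j\bar z$, which are known by linearity. On finishing or aborting, the procedure extends $V$ to $t$ orthonormal columns by further queries.

Let $\mathcal B_\mu$ be the event that this simulation does not abort and that its candidates passing levels $1,\dots,j$ have width greater than $K_j$ at scale $\rho_j$. By Lemmas 2 and 3(b), outside an event of probability $e^{-u}$, any simulation on $\mathcal E$ that does not abort has width at most

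$$
\frac{4t}{D}+\frac{2u}{r\log n}+\frac1n\ \le\ \frac45K_j+\frac{2u}{r\log n}+\frac1n. \tag{11}
$$

If $j\le p$, take $u=2S$. By (3), each of the last two terms is at most $K/100$. If $j>p$, take $u=\log n$. Their sum is then at most $3/r\le1/(5L)\le K_j/5$, where we have used $t\ge1$. In both cases (11) is at most $K_j$. Consequently

$$
\Pr(\mathcal E\cap\mathcal B_\mu)\le\begin{cases}e^{-2S},&j\le p,\\ 1/n,&j>p.\end{cases} \tag{12}
$$

*Comparison with the reference run.* Condition on matrices satisfying $\mathcal E$ and on the actual state $\mu_0$ at the start of $J$. The noise within $J$ is independent of these. Compare the reference run with the simulation started from $\mu_0$.

As long as their histories agree, an answer produced by item 1 has the correct distribution, by Lemma 1(b). An answer produced by item 3 is within $2N^{-4}$ of the correct distribution, by Lemma 1(c). The two runs can thus be coupled to agree until the simulation finishes or aborts, except with probability $2N^{-3}$. When they agree, $\mathcal B$ implies $\mathcal B_{\mu_0}$.

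Bounding the conditional probability for $\mu_0$ by the sum over all possible starting states, and then averaging over the matrices, gives

$$
\Pr(\mathcal E\cap\mathcal B)\le2N^{-3}+\sum_\mu\Pr(\mathcal E\cap\mathcal B_\mu).
$$

For $j\le p$, (12) and (3) bound the sum by $2^Se^{-2S}\le N^{-3}$. For $j>p$, the window is the entire run, so there is only one possible starting state and the sum is at most $1/n$. This proves (10).

*Conclusion.* From (10), $\gamma_p\le3N^{-2}$ and

$$
\gamma_{2p}\le3N^{-2}+2p/n<0.01.
$$

A single candidate passing every level would give width at least $\log(1+N^2)/(2\log n)>1$ at scale $\rho_{2p}$. Since $K_{2p}=K/N<1$, the lemma follows. □

**THEOREM 1.** *Let $L\ge2$ and $p\ge1$ be integers, put $N=L^p$, and suppose that*

$$
N\ge n,\qquad n\le S\le\frac{n^2}{10^7p^2L^3},\qquad 0<\varepsilon\le N^{-40\cdot4^p}.
$$

*For every sampled-cut method with $S$ bits that uses fewer than $N$ observations, there is a program in $\mathcal C(n,\varepsilon)$ with finitely many scenarios on which, with probability at least $0.95$,*

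$$
f(\hat x)-f(x^*)>\varepsilon\qquad\text{and}\qquad\|\hat x-x^*\|>1/3.
$$

*Proof.* Pad the run and regard $\hat x$ as its $N$th candidate. Draw the program as in Section 2.

The probability that a scenario is sampled twice is at most $N^2/(200N^2)=0.005$. Given distinct scenarios, the observed noise vectors are independent, uniform and independent of the matrices. Hence, except with probability $0.005$, they can be coupled to equal the noise vectors of a reference run.

Suppose the coupling succeeds, $\mathcal E$ holds, and every candidate of the reference run fails some level. By Lemma 1(b), level $2p+1$ is never returned. The actual and reference runs therefore coincide, and $f(\hat x)>\varepsilon$.

Given the matrices, the reference run is independent of the choice of $w$. There are at least $n/2$ equally likely values of $x^*$, at mutual distance $1/\sqrt2>2/3$. The output of the reference run is thus within $1/3$ of $x^*$ with probability at most $2/n$.

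Lemma 4 holds for each seed. Conditional on $\mathcal E$, the stated conclusion therefore fails with probability at most

$$
(0.005+0.01+2/n)/0.74<0.05.
$$

Some realization of the program attains this bound, and it belongs to $\mathcal C(n,\varepsilon)$ by Lemma 1(a). □

The second conclusion shows that the obstacle is not the number of digits needed to write down the answer.

**COROLLARY 1.** *For every $\delta\in(0,1)$ there are $a_0$ and $n_0$ such that the following holds whenever $n\ge n_0$, $a_0\le a\le n$ and $\varepsilon=n^{-a}$. A sampled-cut method with at most $n^{2-\delta}$ bits that finds an $\varepsilon$-optimal solution with probability at least $1/2$ on every program in $\mathcal C(n,\varepsilon)$ uses at least*

$$
n^{(\delta/15)\log a}
$$

*observations.*

*Proof.* Take $L=\lfloor n^{\delta/4}\rfloor$, $p=\lceil(\log a)/3\rceil$ and $S=\lfloor n^{2-\delta}\rfloor$. For large $n$ we have $L\ge n^{\delta/5}$, so $N\ge n^{(\delta/15)\log a}$. This is at least $n$ when $a\ge e^{15/\delta}$.

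Since $p^2L^3\le n^{3\delta/4}\log^2n$, the storage condition holds for large $n$. Finally, $4^p\le4\sqrt a$, so $a\ge10p4^p$ for large $a$. This gives $a\log n\ge40\cdot4^p\log N$, and Theorem 1 applies. □

Three consequences follow from Corollary 1 and Proposition 1, for any fixed $\delta\in(0,1)$.

1. No sampled-cut method with $n^{2-\delta}\log^{O(1)}(n/\varepsilon)$ bits solves $\mathcal C(n,\varepsilon)$ with a number of observations polynomial in $n$ and $\log(1/\varepsilon)$. To see this, apply the corollary with $\delta/2$ and a sufficiently large constant $a$.
2. With $n^{2-\delta}$ bits, a number of observations polynomial in $n$ suffices if and only if $1/\varepsilon$ is bounded by a polynomial in $n$. Here we also use that decreasing $\varepsilon$ only makes the task harder.
3. At $\varepsilon=\exp(-n^{\gamma})$, with fixed $0<\gamma<1$, the required number of observations is $n^{\Omega(\log n)}$. With $O(n^{2+2\gamma})$ bits it is $O(n^{1+\gamma})$.

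## 4. Summary

Regularization shows that a master program of about $n$ cuts is sufficient for convergence. For methods that see one cut per observation, this paper shows that nearly as much storage is necessary for complexity polynomial in $n$ and $\log(1/\varepsilon)$. The conclusion holds for randomized methods with unrestricted computation. It holds even with fixed recourse, a random right-hand side only, and a solution that is optimal in every scenario.

The result has three limitations.

- It is an oracle bound. The constructed second stages are very large, and methods that read their data directly are not covered. This includes implementations of SD that evaluate stored dual vertices at stored observations.
- Fresh noise is essential to the proof. Nothing is claimed for exact cuts, or for methods that solve the same observation at two candidates.
- For storage $n^{2-\delta}$ and accuracy $n^{-a}$, the exponent of $n$ in the number of observations is bounded below by order $\log a$ and above by order $a$. Its true growth is not determined here.

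## Appendix A. Proof of Lemma 2

Write $Y=GV$, and split its rows into blocks $Y_1,\dots,Y_D$ of size $m\times t$.

**Step 1. A Gaussian representation.** Once $Gv_i$ is known, $Hv_i=G^{\top}(\Lambda Gv_i)$ is a linear observation of $G$. The history before the $i$th query is thus a sequence of adaptively chosen linear observations of a Gaussian matrix. Let

$$
\mathbf V=\operatorname{span}\{v_k:k<i\},\qquad \mathbf U=\operatorname{span}\{\Lambda Gv_k:k<i\}.
$$

The observations determine $GP_{\mathbf V}$ and $P_{\mathbf U}G$, where $P_{\mathbf V}$ and $P_{\mathbf U}$ are orthogonal projectors. Orthogonal components of an isotropic Gaussian vector are independent. Applying this fact to one observation at a time shows that, given the history, $P_{\mathbf U^\perp}GP_{\mathbf V^\perp}$ is distributed as the same projection of a fresh copy of $G$.

Let $g_i'$ be an auxiliary independent normal vector with covariance $I_r/m$, and put

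$$
g_i=P_{\mathbf U^\perp}Gv_i+P_{\mathbf U}g_i'.
$$

Since $v_i\perp\mathbf V$, the vector $g_i$ is centered normal with covariance $I_r/m$, conditionally on the history and on the earlier auxiliary vectors. Therefore $R=[g_1,\dots,g_t]$ has independent centered normal entries of variance $1/m$.

Moreover, $Gv_i-g_i\in\mathbf U$. Hence $Y=R+\Lambda YC$ for some strictly upper triangular $t\times t$ matrix $C$. In blocks,

$$
Y_l(s_lI-C)=s_lR_l,\qquad l=1,\dots,D. \tag{13}
$$

Almost surely every $R_l$, and hence every $Y_l$, has full column rank.

**Step 2. A property of the nodes.** Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Then

$$
\tau(s):=\prod_{l=1}^D(s-s_l)=2(-1)^D\,\mathsf T_D(1-s/2).
$$

It follows that $\prod_ls_l=2$ and $|\tau'(s_l)|\ge D$. The partial fraction expansion

$$
\frac1{\tau(\zeta)}=\sum_l\frac1{\tau'(s_l)(\zeta-s_l)}
$$

gives $|\tau(\zeta)|\ge\min_l|\zeta-s_l|$. So the product of the distances from $\zeta$ to all nodes except a nearest one is at least 1. By continuity this also holds at the nodes. For all complex $\zeta$ and all $\lambda>0$, therefore,

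$$
\prod_{l=1}^D\max\{|\zeta-s_l|,\lambda\}\ge\lambda. \tag{14}
$$

**Step 3. A determinant inequality.** Assume $\|G\|\le n$. We claim that

$$
\Phi(Y)\le\frac{3t\log n}{D}+\frac1D\sum_{l=1}^D\sum_{i=1}^t\log\Big(1+\frac1{n\sigma_i(R_l)}\Big). \tag{15}
$$

For a real or complex matrix with at least as many rows as columns, let $\operatorname{vol}$ denote the product of its singular values. Suppose $Y$ has $d$ singular values below $1/n$. We may assume $d\ge1$. Let the columns of the $t\times d$ matrix $Z$ be corresponding orthonormal right singular vectors. Then

$$
\operatorname{vol}(Y_lZ)\le\operatorname{vol}(YZ)=n^{-d}e^{-\Phi(Y)}. \tag{16}
$$

Since $\det(sI-C)=s^t$, Jacobi's identity for complementary minors shows that

$$
\chi(s):=s^t\det\big(Z^{\top}(sI-C)^{-1}Z\big)
$$

is the characteristic polynomial of the compression of $C$ to the orthogonal complement of the range of $Z$. In particular, $\chi$ is monic of degree $t-d$.

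Put $\lambda=(nD)^{-2}$ and take a complex $s$ with $|s-s_l|=\lambda$. Then $s\ne0$. By (13),

$$
B:=\frac1{s_l}Y_l(sI-C)=R_l+\frac{s-s_l}{s_l}Y_l.
$$

We have $\|B-R_l\|\le\lambda D^2n=1/n$. Equation (13) also gives $\operatorname{vol}(Y_l)=\operatorname{vol}(R_l)$. Thus

$$
\sigma_i(B)\le\sigma_i(R_l)+1/n,\qquad \operatorname{vol}(B)=|s/s_l|^t\operatorname{vol}(R_l).
$$

The product of the $t-d$ largest singular values of $B$ is at most $n^d\prod_{i=1}^t(\sigma_i(R_l)+1/n)$. The product $\Delta$ of its $d$ smallest singular values therefore satisfies

$$
\Delta\ge n^{-d}\,|s/s_l|^t\prod_{i=1}^t\Big(1+\frac1{n\sigma_i(R_l)}\Big)^{-1}. \tag{17}
$$

Let $M=(sI-C)^{-1}Z$. Then $BM=Y_lZ/s_l$, and

$$
|\det(Z^{\top}M)|\le\operatorname{vol}(M)\le\operatorname{vol}(BM)/\Delta.
$$

Combining this with (16) and (17), we find that on the circle $|s-s_l|=\lambda$,

$$
\log|\chi(s)|\le(t-d)\log s_l-\Phi(Y)+\sum_{i=1}^t\log\Big(1+\frac1{n\sigma_i(R_l)}\Big). \tag{18}
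$$

By Jensen's formula, the mean of $\log|\chi|$ over this circle equals $\sum_\zeta\log\max\{|\zeta-s_l|,\lambda\}$, where $\zeta$ runs over the $t-d$ roots of $\chi$. Average (18) over each circle and sum over $l$. Using (14) and $\prod_ls_l=2$ gives

$$
(t-d)\log\lambda\le(t-d)\log2-D\,\Phi(Y)+\sum_{l,i}\log\Big(1+\frac1{n\sigma_i(R_l)}\Big).
$$

Since $2/\lambda=2n^2D^2\le n^3$, inequality (15) follows.

**Step 4. A tail bound.** For $\sigma>0$,

$$
\log\Big(1+\frac1{n\sigma}\Big)\le\sigma+\frac1n-1-\log\sigma\le\frac1n+\frac12\big(\sigma^2-1-\log\sigma^2\big).
$$

Define $\Sigma_l=\operatorname{tr}(R_l^{\top}R_l)-t-\log\det(R_l^{\top}R_l)$. Then (15) yields

$$
\Phi(Y)\le\frac{3t\log n}{D}+\frac tn+\frac1{2D}\sum_{l=1}^D\Sigma_l. \tag{19}
$$

The matrices $mR_l^{\top}R_l$ are independent standard Wishart matrices with $m$ degrees of freedom. Put $\kappa=m/4$, and note that $t\le\kappa$. Integration against the Wishart density gives

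$$
E\,e^{\kappa\Sigma_l}=\prod_{i=0}^{t-1}\Big(\frac{4\kappa}e\Big)^{\kappa}\,\frac{\Gamma(\kappa-i/2)}{\Gamma(2\kappa-i/2)}.
$$

We use the standard inequalities $(\log\Gamma)'(y)\ge\log(y-\frac12)$ for $y>\frac12$, and $\log(1-x)\ge-2x$ for $0\le x\le\frac12$. They imply

$$
\log\frac{\Gamma(2\kappa-i/2)}{\Gamma(\kappa-i/2)}\ge\int_\kappa^{2\kappa}\Big(\log y-\frac{i+1}y\Big)dy=\kappa\log\frac{4\kappa}e-(i+1)\log2.
$$

Hence $E\,e^{\kappa\Sigma_l}\le2^{t(t+1)/2}\le e^{t^2}$. By independence and Markov's inequality, outside an event of probability $e^{-u}$,

$$
\sum_{l=1}^D\Sigma_l\le\frac4m(Dt^2+u).
$$

Substituting in (19) and using $t\le m/D$, $D\le n$ and $\log n\ge3$, we obtain

$$
\Phi(Y)\le\frac{3t\log n}{D}+\frac tn+\frac{2t^2}m+\frac{2u}{Dm}\le\frac{4t\log n}{D}+\frac{2u}r.\qquad\square
$$
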